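# Two Sharp Thresholds for Saddle Avoidance with State-Dependent Step Sizes, with an Application to Full-Batch Stable SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable SAM (SSAM) multiplies the step of sharpness-aware minimization (SAM) by a ratio of two gradient norms, with the aim of escaping saddle points. This factor is typically discontinuous at critical points, so the usual stable manifold arguments do not apply. We determine how fast a step size may vary with the iterate before saddle avoidance fails.

Consider the full-batch iteration $w_{t+1}=w_t-\eta_t\gamma(w_t)V(w_t)$, with a smooth field $V$ and non-increasing, non-summable learning rates. Near the saddle, let $\gamma$ be bounded above and below, and let the steps eventually lie below $2/\lambda_{\max}$. If $|\nabla\gamma|=o(\|V\|^{-1})$ and the update maps have almost everywhere invertible Jacobians, almost every trajectory avoids the strict saddles. If the learning rate is multiplied by arbitrarily narrow uniform noise, $|\nabla\gamma|=o(\|V\|^{-2})$ suffices. Both statements become false with $O$ in place of $o$, already for a cubic polynomial in two variables.

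SSAM lies exactly at the first threshold. We show that its scale invariance restores avoidance for steps below $1/\lambda_{\max}$, and for randomized constant learning rates of any size at generic saddles. Consequently, when the learning rate decays to zero, SSAM and SAM are attracted by the same nondegenerate saddles, apart from one borderline eigenvalue. With a constant learning rate, SSAM can be attracted by saddles that both SAM and gradient descent escape.

## 1 Introduction

Training a neural network amounts to minimizing a non-convex function $F:\mathbb R^d\to\mathbb R$. A basic guarantee is that gradient descent (GD), started at a random point, does not converge to a critical point whose Hessian has a negative eigenvalue (Lee et al., 2016, 2019). Such points are called strict saddles.

SAM (Foret et al., 2021), in the unnormalized form of Andriushchenko and Flammarion (2022), replaces the gradient by
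$$V(w)=\nabla F\big(w+\rho\nabla F(w)\big),\qquad \rho>0 .$$
It can be attracted by strict saddles (Compagnoni et al., 2023; Kim et al., 2023). As a remedy, Tan et al. (2024) proposed SSAM, which multiplies the step by
$$\gamma(w)=\|\nabla F(w)\|/\|V(w)\| .$$
Their evidence on saddles is experimental. Their theory concerns strongly convex losses and assigns the same factor to the two trajectories being compared.

The dependence of $\gamma$ on the trajectory is the main difficulty. Near a saddle, $\nabla\gamma$ has size $1/\|V\|$, so the update is not a small perturbation of a linear map. The step size acts as a feedback controller, which might hold the iterate near the saddle. This raises a question about every adaptive method: *how strongly may the step size react to the iterate?*

Our contributions are as follows.

1. We identify two critical exponents, one for deterministic and one for randomized learning rates, and prove that both are optimal.
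2. We prove avoidance at the first critical exponent for scale-invariant rules, which include SSAM.
3. We show that full-batch SSAM retains the nondegenerate saddle traps of SAM when the learning rate decays to zero, and can add new ones when it does not.

The table summarizes the first two contributions. Here $\beta$ is the limiting step size times the largest eigenvalue of $DV$ at the saddle. The factor $\gamma$ is locally bounded above and below, and the deterministic rows assume almost everywhere invertible Jacobians.

| Learning rate | Condition on $\gamma$ | Other conditions | Outcome |
|---|---|---|---|
| deterministic | $\lvert\nabla\gamma\rvert=o(\lVert V\rVert^{-1})$ | $\beta<2$ | avoids (Theorem 5) |
| deterministic | scale invariant | $\beta<1$ | avoids (Theorem 6) |
| deterministic | $\lvert\nabla\gamma\rvert=O(\lVert V\rVert^{-1})$ | $\beta\approx1/2$ | can be trapped (Theorem 7) |
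| randomized | $\lvert\nabla\gamma\rvert=o(\lVert V\rVert^{-2})$ | $\beta<2$ | avoids (Theorem 9) |
| randomized | $\lvert\nabla\gamma\rvert=O(\lVert V\rVert^{-2})$ | $\beta\approx1/2$, narrow noise | can be trapped (Theorem 10) |
| randomized, constant | scale invariant | generic saddle, any $\beta$ | avoids (Theorem 11) |

Theorems 5, 6 and 9 allow degenerate and non-isolated saddles. Section 2 reviews earlier work, Section 3 defines the model, Section 4 contains the analysis, and Section 5 gives two examples.

## 2 Related Works

The closest results fall into two groups.

The first treats step sizes that are fixed in advance. Lee et al. (2016, 2019) and Panageas and Piliouras (2017) handle constant steps through the center-stable manifold theorem. Panageas et al. (2019) and Muşat and Boumal (2026) handle prescribed schedules. Lee et al. ask whether adaptively chosen steps also avoid saddles. Muşat and Boumal (2025) prove this for a modified line search whose step eventually becomes constant. We use the local-to-global argument of these papers.

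The second group relies on randomness. Pemantle (1990) and Jin et al. (2017) use noise that excites an unstable direction, and the latter compare two runs separated along that direction. Chen et al. (2023) use random step sizes in randomized coordinate descent. Our noise changes only the length of the step.

In contrast to these works, we allow the step size to depend on the iterate forever, and we locate where avoidance breaks down. Our counterexamples adapt two classical ideas: stabilizing a saddle by small parameter changes (Ott et al., 1990), and reversing stability by an exponentially small coupling (Perron, 1930). The renormalization in SSAM is itself a form of learning-rate grafting (Agarwal et al., 2020).

## 3 Methodology

Let $V:\mathbb R^d\to\mathbb R^d$ be $C^3$, and let $\gamma$ be positive and locally Lipschitz on $\{V\ne0\}$. We study
$$w_{t+1}=w_t-\alpha_tV(w_t),\qquad \alpha_t=\eta_t\,\zeta_t\,\gamma(w_t),\tag{1}$$
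where zeros of $V$ are fixed points. The learning rates $\eta_t>0$ are non-increasing, with $\sum_t\eta_t=\infty$ and limit $\eta_\infty\ge0$. In the *deterministic* case, $\zeta_t=1$. In the *randomized* case, the $\zeta_t$ are independent and uniform on $[1-\sigma,1]$, where $\sigma\in(0,1)$ may be arbitrarily small.

A *saddle of $V$* is a zero $w^*$ at which $M=DV(w^*)$ is symmetric and has a negative eigenvalue. Every saddle considered below is required to satisfy the following.

**Assumption 1.** $0<\liminf_{w\to w^*}\gamma(w)$ and $\bar\gamma:=\limsup_{w\to w^*}\gamma(w)<\infty$.

The *relative step size* at $w^*$ is
$$\beta(w^*)=\eta_\infty\,\bar\gamma\,\lambda_{\max}(M).$$
It is zero whenever the learning rate decays to zero.

We write $|\nabla\gamma|(w)=\limsup_{w'\to w}|\gamma(w')-\gamma(w)|/\|w'-w\|$. The factor $\gamma$ is *scale invariant* at $w^*$ if, near $w^*$,
$$\gamma(w)=A\big(w,\,V(w)/\|V(w)\|\big)$$
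for a positive Lipschitz function $A$ on the product of a neighborhood of $w^*$ and the unit sphere. This implies $|\nabla\gamma|=O(\|V\|^{-1})$, and in general no better.

The iteration *avoids* a set $\mathcal S$ if, for Lebesgue-almost every $w_0$, it almost surely does not converge to a point of $\mathcal S$. A deterministic iteration is *nonsingular* if each map $w\mapsto w-\eta_t\gamma(w)V(w)$ has an invertible Jacobian almost everywhere on $\{V\neq0\}$. As in Muşat and Boumal (2025), this condition is generic.

**Lemma 1.** *For almost every $a>0$, the schedule $(a\eta_t)$ gives a nonsingular iteration. Under the update maps of a nonsingular iteration, preimages of null sets are null.*

*Proof.* The map $\gamma V$ is differentiable almost everywhere on $\{V\ne0\}$. At each such point, $\det(I-a\eta_tD(\gamma V))$ vanishes for at most $d$ values of $a$. Fubini's theorem gives the first claim. The second follows from the area formula on $\{V\ne0\}$, since the update is the identity elsewhere. ∎

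## 4 Theoretical Analysis

### 4.1 Notations and Preliminaries

Fix a saddle $w^*$ with $\beta(w^*)<2$. Let $E_u$ be the negative spectral subspace of $M$, let $E_c=E_u^\perp$, and write $x=x^u+x^c$. Let $\nu$ be the smallest modulus of a negative eigenvalue.

By Assumption 1, there are $t_0$ and $c_0,C_0>0$ with the following properties. For $t\ge t_0$, every step taken near $w^*$ lies in $[c_0\eta_t,C_0\eta_t]$, and every $\alpha$ in this interval satisfies
$$\|(I-\alpha M)x^c\|\le\|x^c\|,\qquad \|(I-\alpha M)x^u\|\ge(1+\alpha\nu)\|x^u\| .\tag{2}$$
If $\beta(w^*)<1$, we also arrange that $1-\alpha\lambda_{\max}(M)$ is bounded below by a positive constant.

For a small $\varepsilon>0$, let $B$ be an open ball centered at $w^*$ on which these bounds hold, $\|V\|\le\varepsilon$, and $\|DV-M\|\le\varepsilon$. We shrink $\varepsilon$ and $B$ as needed. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\varepsilon$, $B$ or $t$.

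A sequence is *confined* from time $t\ge t_0$ if, from then on, it stays in $B$ and obeys $w_{k+1}=w_k-\alpha_kV(w_k)$ with $\alpha_k\in[c_0\eta_k,C_0\eta_k]$. Write $v_t=V(w_t)$. For a second sequence, use primes and put $\delta_t=w_t'-w_t$. Inside $B$, the mean value inequality gives
$$\|v_{t+1}-(I-\alpha_tM)v_t\|\le\varepsilon\alpha_t\|v_t\|,\tag{3}$$
$$\delta_{t+1}=(I-\alpha_t'M)\delta_t-(\alpha_t'-\alpha_t)v_t+O(\varepsilon\eta_t\|\delta_t\|).\tag{4}$$
The middle term of (4) is the feedback that we must control.

**Lemma 2.** *A confined sequence satisfies $\|v_t^u\|\le C\varepsilon\|v_t\|$ and $\|v_{t+1}\|\le(1+C_1\varepsilon\eta_t)\|v_t\|$.*

*Proof.* Put $\theta=8\varepsilon/\nu\le1$, and suppose that $\|v_t^u\|>\theta\|v_t^c\|$. Then $\|v_t\|\le2\|v_t^u\|/\theta$, so the error in (3) is at most $\alpha_t\nu\|v_t^u\|/4$. By (2),
$$\|v_{t+1}^u\|\ge(1+\tfrac34\alpha_t\nu)\|v_t^u\|,\qquad \theta\|v_{t+1}^c\|<(1+\tfrac14\alpha_t\nu)\|v_t^u\|.$$
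The supposed inequality therefore persists, and $\|v_t^u\|\to\infty$, which is impossible. Hence $\|v_t^u\|\le\theta\|v_t\|$. The second claim follows from (3) and $\|(I-\alpha_tM)v_t\|\le\|v_t\|+\alpha_t\|Mv_t^u\|$. ∎

**Lemma 3.** *If two confined sequences satisfy $\|\delta_t\|\le2\varepsilon^{-1/2}\|\delta_t^u\|$, then $\|\delta_t\|\le C\sqrt\varepsilon\|v_t\|$. In particular, $\|V-v_t\|\le\|v_t\|/2$ on the segment $[w_t,w_t']$.*

*Proof.* By Lemma 2,
$$\nu\|\delta_t^u\|\le\|(v_t'-v_t)^u\|+\varepsilon\|\delta_t\|\le C\varepsilon(\|v_t\|+\|\delta_t\|)\le C\varepsilon\|v_t\|+C\sqrt\varepsilon\|\delta_t^u\|.$$
Thus $\|\delta_t^u\|\le C\varepsilon\|v_t\|$, and the claims follow. ∎

Define the cone $\mathcal C=\{\delta:\|\delta^c\|\le\|\delta^u\|\}$.

**Lemma 4.** *Let $t\ge t_0$, $\alpha\in[c_0\eta_t,C_0\eta_t]$, $\delta\in\mathcal C$ and $\delta_+=(I-\alpha M)\delta+O(\varepsilon\eta_t\|\delta\|)$. Then $\delta_+\in\mathcal C$ and $\|\delta_+^u\|\ge(1+c\eta_t)\|\delta^u\|$.*

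*Proof.* By (2), $\|\delta_+^c\|\le(1+C\varepsilon\eta_t)\|\delta^u\|$ and $\|\delta_+^u\|\ge(1+c_0\nu\eta_t-C\varepsilon\eta_t)\|\delta^u\|$. ∎

Call a set *thin* if the difference of any two of its points satisfies $\|\delta^u\|\le2\|\delta^c\|$. A thin set lies in a Lipschitz graph over $E_c$, so it is null.

### 4.2 Saddle Avoidance with Deterministic Learning Rates

#### 4.2.1 Avoidance

Below the first threshold, the feedback is a small perturbation.

**Theorem 5.** *A nonsingular deterministic iteration avoids the set of saddles $w^*$ at which $\beta(w^*)<2$ and $\|V(w)\|\,|\nabla\gamma|(w)\to0$ as $w\to w^*$.*

*Proof.* Choose $B$ so that $\|V\||\nabla\gamma|\le\varepsilon$ on it. Suppose that two trajectories confined from time $t$ have $0\ne\delta_t\in\mathcal C$. By Lemma 3,
$$|\alpha_t'-\alpha_t|\,\|v_t\|\le2\varepsilon\eta_t\|\delta_t\|.$$
So Lemma 4 applies to (4), and by induction $\|\delta_k\|\to\infty$, a contradiction. Hence the time-$t$ points of confined trajectories form a thin set. By Lemma 1, their initial points form a null set.

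By Lindelöf's lemma, countably many balls $B$ cover the saddles in question. A trajectory converging to one of these saddles is confined in one of these balls from some time on. A countable union of null sets is null. ∎

At the threshold, the feedback is as large as the other terms in (4). Scale invariance gives it a triangular structure. It acts along $v_t$, and asymptotically it is driven only by the part of $\delta_t$ orthogonal to $v_t$.

**Theorem 6.** *A nonsingular deterministic iteration avoids the set of saddles $w^*$ at which $\beta(w^*)<1$ and $\gamma$ is scale invariant.*

*Proof.* Call a confined trajectory *aligned* from time $t$ if
$$\operatorname{dist}(Mv_k,\mathbb Rv_k)\le2\varepsilon\|v_k\|\qquad\text{for all }k\ge t.$$
Suppose that a trajectory converges to a saddle $w_\infty\in B$ of the stated kind. By Lemma 14 in the appendix and $\|DV(w_\infty)-M\|\le\varepsilon$, it is eventually aligned. As in Theorem 5, it suffices to show that the time-$t$ points of aligned trajectories form a thin set.

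Suppose instead that two of them satisfy $\|\delta_t^u\|>2\|\delta_t^c\|$. Lemma 3 gives $v_t\ne0$. Put $e_t=v_t/\|v_t\|$, let $\Pi_t$ be the orthogonal projection onto $e_t^\perp$, and define
$$N_t=\|\Pi_t\delta_t^c\|+\sqrt\varepsilon\,\|\delta_t^c\|.$$
Initially $N_t\le\|\delta_t^u\|$. We show that this inequality persists and that $\|\delta_{t+1}^u\|\ge(1+c\eta_t)\|\delta_t^u\|$, which contradicts confinement.

Write $D=\|\delta_t^u\|$ and omit the index $t$. The inequality $N\le D$ gives $\|\delta\|\le2D/\sqrt\varepsilon$ and $\|\Pi\delta\|\le2D$.

Let $m=\langle e,Me\rangle$, and let $M_c$ be the positive semidefinite part of $M$. Alignment and Lemma 2 give $e^u=O(\varepsilon)$, and they show that both $Me$ and $M_ce$ equal $me+O(\varepsilon)$. Since these matrices are symmetric,
$$\|\Pi M-M\Pi\|+\|\Pi M_c-M_c\Pi\|\le C\varepsilon.\tag{5}$$
By (3), $v_{t+1}=(1-\alpha m)v+O(\varepsilon\eta\|v\|)$, where $1-\alpha m\ge c$. Hence $v_{t+1}\neq0$ and
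$$\|\Pi_{t+1}-\Pi\|\le C\varepsilon\eta.\tag{6}$$

Lemma 3 gives $\|v'-v\|\le\|v\|/2$, so $\|v\|\|e'-e\|\le C\|\Pi(v'-v)\|$. Using the Lipschitz bound on $A$, the bound $\|v\|\le\varepsilon$ and (5), we get
$$|\alpha'-\alpha|\,\|v\|\le C\eta\big(\varepsilon\|\delta\|+\|\Pi M\delta\|\big)\le C\eta\big(\varepsilon\|\delta\|+\|\Pi\delta\|\big)\le C\eta D.$$
Therefore (4) becomes
$$\delta_{t+1}=(I-\alpha'M)\delta+b\,\eta D\,e+O(\sqrt\varepsilon\,\eta D),\qquad |b|\le C.$$
Since $e^u=O(\varepsilon)$, this yields
$$\|\delta_{t+1}^u\|\ge(1+c_0\nu\eta-C\sqrt\varepsilon\eta)D,\qquad \delta_{t+1}^c=(I-\alpha'M_c)\delta^c+b\,\eta D\,e+O(\sqrt\varepsilon\,\eta D).$$

Now $\|I-\alpha'M_c\|\le1$ and $\Pi e=0$. Together with (5) and (6), these give
$$\|\delta_{t+1}^c\|\le\|\delta^c\|+C\eta D,\qquad \|\Pi_{t+1}\delta_{t+1}^c\|\le\|\Pi\delta^c\|+C\sqrt\varepsilon\,\eta D.$$
Thus $N_{t+1}\le(1+C\sqrt\varepsilon\eta)D$. For small $\varepsilon$, the induction closes. ∎

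#### 4.2.2 Optimality of the Exponent

Both counterexamples use $\eta_t\equiv1$ and the gradient field of
$$F_0(s,u)=\tfrac12s^2-\tfrac12u^2+us^2,\qquad V=\nabla F_0=(s+2us,\ s^2-u).$$
Its only critical point is the origin, with Hessian $\operatorname{diag}(1,-1)$. Let $\operatorname{clip}(a;b)$ denote the projection of $a$ onto $[-b,b]$.

**Theorem 7.** *For every sufficiently small $h>0$, there is a factor with $|\gamma-\frac12|\le h$ and $|\nabla\gamma|=O(\|V\|^{-1})$ near the origin, such that the deterministic iteration for $F_0$ is nonsingular and converges to the origin from a nonempty open set.*

The rule copies a deviation in the unstable direction into the stable coordinate. It amplifies the copy for a long time, and then uses the weak coupling $us^2$ to cancel the original deviation.

*Proof.* **A reference orbit.** For $\alpha=\frac12$, the update is $(s,u)\mapsto(\frac s2-us,\ \frac32u-\frac12s^2)$. By the stable manifold theorem, it has a smooth locally invariant curve $u=\phi(s)$ tangent to the $s$-axis. Substitution gives $\phi(s)=\frac25s^2+O(s^3)$. Fix an orbit $x_t=(s_t,\phi(s_t))\to0$ with $s_t>0$. Then $s_{t+1}/s_t\to\frac12$ and $s_t\asymp2^{-t}$.

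Let $z_t,y_t,a_t$ be the first-order variations of $s$, $u-\phi(s)$ and $\alpha$ along this orbit. Differentiation gives
$$z_{t+1}=r_tz_t-s_ty_t-(1+o(1))s_ta_t,\qquad y_{t+1}=(\tfrac32+o(1))y_t-(\tfrac15+o(1))s_t^2a_t,$$
with $r_t\to\frac12$. There is no $z_t$ in the second equation because the curve is invariant.

We may prescribe $z_{t+1}=k_tz_t+l_ty_t$ for any bounded sequences $k_t,l_t$. Indeed, solving the first equation expresses $a_t$ as a linear form $\ell_t$ in the variation of $w_t$, with $\|\ell_t\|\le C/s_t$. The second equation then reads
$$y_{t+1}=\mu_ty_t+\epsilon_t(z_{t+1}-r_tz_t),\qquad \mu_t\to\tfrac32,\quad \epsilon_t=(\tfrac15+o(1))s_t.\tag{7}$$

**A block with zero derivative.** For large $T$, put $N=\lfloor T/3\rfloor$ and $T'=T+N+3\le\frac32T$. Prescribe
$$z_{T+1}=0,\qquad z_{T+2}=l\,y_{T+1},\qquad z_{t+1}=64z_t\ \ (T+2\le t\le T+N+1),\qquad z_{T'}=0.$$
In (7), the variable $z_j$ contributes to $y_{j+1}$ with coefficient
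$$\mu_j\epsilon_{j-1}-r_j\epsilon_j=(\tfrac54+o(1))\epsilon_{j-1}>0.$$
Hence $y_{T'}=(p+lq)y_{T+1}$, where
$$0<p\le2^{N+2},\qquad q\ge64^N\epsilon_{T+N+1}\ge c\,4^N.$$
Choose $l=-p/q\in[-1,0]$. The product of the Jacobians over the block is then zero. Cover all large times by consecutive blocks of this kind.

The Jacobian at $x_t$ is $I-\frac12DV(x_t)-V(x_t)\ell_t$. Its determinant is an affine function of $\ell_t$ that is nonzero at $\ell_t=0$. We can therefore perturb the forms so that each Jacobian is invertible, while the product over the block starting at $T$ has norm at most $e^{-T^2}$.

**The rule.** For these large $t$, the balls $\|w-x_t\|\le s_t/10$ are disjoint. On them, set
$$\gamma(w)=\tfrac12+\operatorname{clip}\Big(\ell_t(w-x_t);\ h\big(\tfrac1{10}-\|w-x_t\|/s_t\big)\Big),$$
and set $\gamma=\frac12$ elsewhere. The stated bounds on $\gamma$ hold.

Where $\gamma$ equals the constant or an unclipped branch, the Jacobian determinant agrees almost everywhere with a nonzero polynomial. Where it equals a clipped branch, the Jacobian is almost everywhere $\operatorname{diag}(\frac12,\frac32)+O(h+s_t)$. So the iteration is nonsingular.

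**Trapping.** The clipping is inactive on a ball of radius $cs_t$ about $x_t$, where $c$ depends on $h$. On that ball, the update has first derivatives $O(1)$ and second derivatives $O(2^t)$. Thus there is a constant $K$ with the following property. If $\Delta=\|w_T-x_T\|\le e^{-KT}$ at the start of a block, the trajectory stays in these balls throughout the block, and Taylor's theorem gives
$$\|w_{T'}-x_{T'}\|\le e^{-T^2}\Delta+e^{KT}\Delta^2.$$
For large $T$, the bound $\Delta\le e^{-4KT}$ therefore implies $\|w_{T'}-x_{T'}\|\le e^{-6KT}\le e^{-4KT'}$. By induction, a whole ball about $x_T$ converges to the origin. ∎

### 4.3 Saddle Avoidance with Randomized Learning Rates

#### 4.3.1 Avoidance

Randomization raises the critical exponent from one to two. The reason is that changing the steps can move the set of confined points by only $O(\|V\|^2)$ in the unstable direction.

**Lemma 8.** *If two confined sequences satisfy $\delta_t\in\mathcal C$, then $\|\delta_t\|\le C_2\eta_t\|v_t\|^2$.*

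*Proof.* Translate $w^*$ to $0$. We use the center-stable manifold theorem (Kelley, 1967): the flow $\dot w=-V(w)$ has a locally invariant $C^2$ graph $w^u=\varphi(w^c)$, with $\varphi(0)=0$ and $D\varphi(0)=0$.

Put $f(w)=w^u-\varphi(w^c)$. The $C^1$ map $Df\cdot V$ vanishes on the graph, and its derivative at $0$ along $E_u$ is $M$. After shrinking $B$, we thus have $\|Df\cdot V-Mf\|\le\varepsilon\|f\|$ and $\|D\varphi\|\le\frac12$. Taylor's theorem and (2) give
$$\|f(w_{t+1})\|\ge(1+\tfrac12\alpha_t\nu)\|f(w_t)\|-C\alpha_t^2\|v_t\|^2.$$

Suppose that $\|f(w_t)\|>K\eta_t\|v_t\|^2$ for a large constant $K$. Then $\|f\|$ grows by a factor of at least $1+\alpha_t\nu/4$. By Lemma 2, $\eta_t\|v_t\|^2$ grows by a smaller factor. So the inequality persists and $\|f(w_t)\|\to\infty$, which is impossible. Hence every confined sequence satisfies $\|f(w_t)\|\le K\eta_t\|v_t\|^2$.

Finally, $\delta_t\in\mathcal C$ implies $\|\delta_t\|\le4\|f(w_t')-f(w_t)\|$, and Lemma 3 gives $\|v_t'\|\le2\|v_t\|$. ∎

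**Theorem 9.** *For every $\sigma\in(0,1)$, the randomized iteration avoids the set of saddles $w^*$ at which $\beta(w^*)<2$ and $\|V(w)\|^2|\nabla\gamma|(w)\to0$ as $w\to w^*$.*

*Proof.* Choose $B$ so that $\|V\|^2|\nabla\gamma|\le\varepsilon$ on it. For $t\ge t_0$, let $p_t(w)$ be the probability of remaining in $B$ forever, given $w_t=w$. We claim that
$$p_t(w)+p_t(w')\le\tfrac32\qquad\text{whenever }0\ne w'-w\in\mathcal C.\tag{8}$$

Run the iteration from both points. At each time, couple the *step sizes* $\alpha_k,\alpha_k'$ maximally, so that they agree with the largest possible probability. Comparing the two uniform laws, they differ with conditional probability at most
$$\frac{|\gamma(w_k')-\gamma(w_k)|}{\sigma\max\{\gamma(w_k),\gamma(w_k')\}}.\tag{9}$$
Let $\tau\ge t$ be the first time $k$ at which one of the following fails:

- $w_k,w_k'\in B$;
- $\|\delta_k\|\le C_2\eta_k\|v_k\|^2$;
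- $k=t$, or $\|v_k\|\le(1+C_1\varepsilon\eta_{k-1})\|v_{k-1}\|$.

While the steps agree, the feedback term in (4) vanishes and Lemma 4 applies. If they agree at all times before $\tau$, then $\tau<\infty$ and $\delta_\tau\in\mathcal C$. By Lemmas 2 and 8, the two runs cannot then both be confined. Thus both are confined only if the steps differ before $\tau$.

Let $t,\dots,n$ be the times before $\tau$ at which all earlier steps have agreed. At these times, $\delta_k\neq0$ and $\|\delta_k\|\le C\varepsilon\|v_k\|$, so $\|V\|\ge\|v_k\|/2>0$ on the segment $[w_k,w_k']$. Hence (9) is at most $C\varepsilon q_k$, where
$$q_k=\|\delta_k^u\|/\|v_k\|^2.$$
Lemma 4 and the third condition give $q_{k+1}\ge(1+c\eta_k)q_k\ge(1+c\eta_n)q_k$ for $k<n$. The second condition gives $q_n\le C_2\eta_n$. Therefore, on every sample path,
$$\sum_{k=t}^nq_k\le C_2\eta_n\sum_{j\ge0}(1+c\eta_n)^{-j}\le C.$$
Summing the conditional probabilities of a first mismatch shows that both runs are confined with probability at most $C\varepsilon\le\frac12$. This proves (8). Consequently, $\{p_t>\frac34\}$ is thin.

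Now give $w_0$ a Gaussian law. The map $(w,\alpha)\mapsto(w-\alpha V(w),\alpha)$ has an invertible Jacobian almost everywhere, and $\alpha_t$ has a conditional density when $v_t\ne0$. By induction, each $w_t$ has a density. So $p_t(w_t)\le\frac34$ almost surely for all $t\geq t_0$.

On the other hand, Lévy's zero-one law gives $p_t(w_t)\to1$ almost surely on the event of remaining in $B$ from a given time on. That event therefore has probability zero. A countable cover by balls completes the proof. ∎

#### 4.3.2 Optimality of the Exponent

**Theorem 10.** *There are factors $\gamma$ arbitrarily close to $\frac12$ in the uniform norm, with $|\nabla\gamma|=O(\|V\|^{-2})$ near the origin, that have the following property. For all sufficiently small $\sigma$, the randomized iteration for $F_0$ converges to the origin from a nonempty open set, for every realization of the noise.*

*Proof.* Put $\xi=u/s^2$ and
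$$\gamma=\tfrac12+\tfrac{15}2\operatorname{clip}(\xi-\tfrac25;h),$$
extended by continuity to $s=0$, $u\ne0$. Its gradient is supported on $|\xi-\frac25|\le h$. Near the origin, this region has $\|V\|\asymp|s|$ and $|\nabla\gamma|=O(s^{-2})$, as required.

A step of size $\alpha$ gives
$$s_+=s(1-\alpha-2\alpha\xi s^2),\qquad \xi_+=\frac{(1+\alpha)\xi-\alpha}{(1-\alpha-2\alpha\xi s^2)^2}.$$
At $(s,\xi,\alpha)=(0,\frac25,\frac12)$, we have $\xi_+=\frac25$, $\partial_\xi\xi_+=6$ and $\partial_\alpha\xi_+=-\frac45$. With $\alpha=\gamma$, the total derivative in $\xi$ is $6-\frac45\cdot\frac{15}2=0$.

So for small $h$, the map at $s=0$, $\zeta=1$ sends the interval $|\xi-\frac25|\le h$ into its middle half. By continuity, for small $s_0$ and $\sigma$, the region $\{0<s<s_0,\ |\xi-\frac25|<h\}$ is invariant for every $\zeta\in[1-\sigma,1]$. In this region, $s_+\le\frac34s$. ∎

#### 4.3.3 Large Learning Rates

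Without a bound on $\beta$, the first inequality of (2) can fail. At generic saddles, a different argument applies. Define the quadratic map
$$Q(x)=\tfrac12\big(D^2V(w^*)[x,x]\big)^u.$$
Call the saddle *curved* if $M$ is invertible and $Q(e)\ne0$ for every eigenvector $e$ of $M$ with positive eigenvalue. For simple spectrum, this excludes only finitely many linear relations on $D^2V(w^*)$.

**Theorem 11.** *Let $w^*$ be a curved saddle at which $\gamma$ is scale invariant. For every constant learning rate $\eta>0$, every $\sigma\in(0,1)$ and every $w_0\ne w^*$, the randomized iteration converges to $w^*$ with probability zero.*

*Proof.* Put $w^*=0$. On a small ball $B$, we have $\|V(w)\|\ge c\|w\|$. The steps there lie in an interval $[a_-,a_+]\subset(0,\infty)$ and have bounded conditional densities. Almost surely, $w_t\ne0$ for all $t$.

Let $\mu=1+a_-\nu$ and $q=\mu^{1/4}$. Call time $t$ *good* if $w_k\in B$ and $\|w_k\|\le q^{k-t}\|w_t\|$ for all $k\ge t$. Inside $B$, we have $\|w_t^u\|\le\mu^{-1}(\|w_{t+1}^u\|+C\|w_t\|^2)$. Iterating this shows that, if time $0$ is good,
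$$\|w_t\|\le q^t\|w_0\|,\qquad \|w_t^u\|\le Cq^{2t}\|w_0\|^2.\tag{10}$$
Let $g(x)$ be the probability that time $0$ is good when $w_0=x$. We first prove that $g(x)\to0$ as $x\to0$.

**A limiting system.** Suppose that $g(x_n)\ge c>0$ and $0<r_n=\|x_n\|\to0$. By (10), we may pass to a subsequence with $x_n/r_n\to\theta_0\in E_c\setminus\{0\}$ and $x_n^u/r_n^2\to\xi_0$.

Drive all these runs by the same noise. By induction on $t$, the pairs $(w_t/r_n,\,w_t^u/r_n^2)$ converge almost surely to the solution of
$$\theta_{t+1}=(I-\alpha_tM)\theta_t,\qquad \xi_{t+1}=(I-\alpha_tM)\xi_t-\alpha_tQ(\theta_t),$$
where $\alpha_t=\eta\zeta_tA(0,M\theta_t/\|M\theta_t\|)$. Here $\theta_t\ne0$ almost surely.

With probability at least $c$, time $0$ is good for infinitely many $n$. On that event, $\|\theta_t\|\le q^t$ and $\|\xi_t\|\le Cq^{2t}$. Solving backward on $E_u$ then gives, for every $k$,
$$\xi_k=\sum_{j\ge k}\alpha_j\prod_{i=k}^j\big(I-\alpha_iM|_{E_u}\big)^{-1}Q(\theta_j).\tag{11}$$
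The right side depends only on $\theta_k$ and $\zeta_k,\zeta_{k+1},\dots$

**The identity (11) has probability zero.** Decompose $\theta_0$ into $r$ nonzero eigenvectors with distinct eigenvalues $m_1,\dots,m_r$, and let $L$ be their span. Regard $(\theta_{r+1},\xi_{r+1})\in L\times E_u$ as a polynomial function of $(\alpha_0,\dots,\alpha_r)\in\mathbb R^{r+1}$.

Choose $\alpha_0,\dots,\alpha_{r-2}$ close to, but different from, $1/m_2,\dots,1/m_r$. Then $\theta_{r-1}$ is close to a nonzero eigenvector, so $y:=Q(M\theta_{r-1})\ne0$. Choose $\alpha_{r-1}=\alpha_r=a\ne0$, different from the previous values and from every $1/m_j$. At this point, the vectors
$$\partial_{\alpha_i}\theta_{r+1}=-M(I-\alpha_iM)^{-1}\theta_{r+1},\qquad 0\le i\le r-1,$$
with inverses taken on $L$, span $L$. This is because the Cauchy matrix $\big(1/(m_j^{-1}-\alpha_i)\big)$ is invertible. Direct differentiation also gives
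$$(\partial_{\alpha_{r-1}}-\partial_{\alpha_r})\theta_{r+1}=0,\qquad (\partial_{\alpha_{r-1}}-\partial_{\alpha_r})\xi_{r+1}=-a^2y.$$

With $y$ now fixed, the Jacobian determinant of $(\theta_{r+1},\langle y,\xi_{r+1}\rangle)$ is thus a nonzero polynomial. The random steps have a joint density, so this pair has a density on $L\times\mathbb R$. It is independent of the later noise. By Fubini's theorem, (11) with $k=r+1$ has probability zero. This contradiction proves that $g(x)\to0$.

**Good times are frequent.** We finish with an argument in the style of Pliss (1972). Let $G$ be the event that $w_t\to0$ and $w_t\in B$ for all $t\ge t_1$. Since $g(x)\to0$, the Markov property gives $\mathbb P(G\cap\{t\text{ good}\})\to0$.

Put $b_t=\log\|w_t\|-t\log q$, $b_t^*=\sup_{k\ge t}b_k$ and $D_t=\max\{b_t-b_{t+1},0\}$. If $\hat\alpha$ minimizes $\|w_t-\alpha v_t\|$, then $\|w_{t+1}\|\ge c|\alpha_t-\hat\alpha|\|w_t\|$ when $w_t\in B$. The density bound therefore gives $\mathbb E[D_t^2\mathbf 1_{w_t\in B}]\le C$. By Cauchy–Schwarz,
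$$\mathbb E[\mathbf 1_G\mathbf 1_{t\text{ good}}D_t]\to0.$$
On $G$, however, $b_t^*-b_{t+1}^*\le\mathbf 1_{t\text{ good}}D_t$ for $t\ge t_1$. Summing gives
$$\liminf_{T\to\infty}\frac1T\sum_{t=t_1}^T\mathbf 1_{t\text{ good}}D_t\ge\log q>0.$$
Fatou's lemma forces $\mathbb P(G)=0$. Taking a union over $t_1$ completes the proof. ∎

### 4.4 Saddle Point Analysis of SSAM

Let $F\in C^4$, and let $V,\gamma$ be as in Section 1. At a critical point $w^*$ with Hessian $H$, put $P=I+\rho H$. Then $M=HP$, which has a negative eigenvalue exactly when $H$ has an eigenvalue in $(-1/\rho,0)$. The role of this interval for SAM goes back to Compagnoni et al. (2023) and Kim et al. (2023).

**Theorem 12.** *Consider the critical points of $F$ at which $P$ is invertible, and put $b=\eta_\infty\|P^{-1}\|\|HP\|$.*

1. *SSAM avoids the set of those at which $H$ has an eigenvalue in $(-1/\rho,0)$ and one of the following holds:*
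   - *the iteration is deterministic and nonsingular, and $b<1$;*
   - *the iteration is randomized, and $b<2$;*
   - *the iteration is randomized, $\eta_t$ is constant, and the point is a curved saddle of $V$.*
2. *If $H$ has no eigenvalue in $[-1/\rho,0]$ and $\eta_\infty\|H\|<2$, every run of SSAM started sufficiently close to $w^*$ converges to $w^*$.*

*Proof.* We have $V(w)=(I+\rho\bar H(w))\nabla F(w)$, where
$$\bar H(w)=\int_0^1\nabla^2F\big(w+\tau\rho\nabla F(w)\big)\,d\tau.$$
Near $w^*$, the factor is therefore scale invariant, with $A(w,e)=\|(I+\rho\bar H(w))^{-1}e\|$ and $\bar\gamma\le\|P^{-1}\|$. Part 1 follows from Theorems 6, 9 and 11, since curved saddles are isolated and hence countable.

For part 2, put $x=w-w^*$, $R=|P|^{-1}$ and $\Psi(x)=x^\top Rx$, where $|P|=(P^2)^{1/2}$. The spectral assumption gives $RM=|H|$. Hence
$$x^\top RV\ge\|Hx\|^2/\|H\|-O(\|x\|^3).$$
The renormalization gives $\alpha_t\|V\|\le\eta_t\|\nabla F\|$, so
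$$\alpha_tV^\top RV\le\eta_t\|\nabla F\|\|RV\|=\eta_t\|Hx\|^2+O(\|x\|^3).$$
Combining these,
$$\Psi(x_{t+1})\le\Psi(x_t)-\alpha_t\Big(\frac2{\|H\|}-\eta_t\Big)\|Hx_t\|^2+O(\alpha_t\|x_t\|^3).\tag{12}$$
For large $t$ and small $x_t$, the right side is at most $(1-c\eta_t)\Psi(x_t)$. Each of the finitely many earlier steps multiplies $\|x_t\|$ by a bounded factor near $w^*$, so the claim follows. ∎

**Corollary 13.** *Let $\eta_t\to0$, and let the iterations be randomized, or deterministic and nonsingular. Let $w^*$ be a strict saddle of $F$ whose Hessian has neither $0$ nor $-1/\rho$ as an eigenvalue. If the Hessian has an eigenvalue in $(-1/\rho,0)$, both SAM and SSAM avoid $w^*$. Otherwise, both converge to it from a neighborhood.*

*Proof.* For SSAM, use Theorem 12 with $\eta_\infty=0$. For SAM, the first case is Theorem 5 with $\gamma\equiv1$. In the second case, $M$ is positive definite, so $\|x_{t+1}\|\le(1-c\eta_t)\|x_t\|$ near $w^*$ for large $t$. ∎

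**Remark.** One may instead keep the direction of $\nabla F$ and give it the norm of the SAM gradient. Where $P$ is invertible, this rule is scale invariant for the field $\nabla F$, with $A(w,e)=\|(I+\rho\bar H(w))e\|$. Under the learning-rate assumptions of Corollary 13, it therefore avoids all strict saddles of $F$ at which $P$ is invertible, for every $\rho$.

## 5 Examples

**The test function of Tan et al.** For $F=x_1^4/4-x_1x_2+x_2^2/2$, the Hessian at the origin has eigenvalues $(1\pm\sqrt5)/2$. In the setting of Corollary 13, both SAM and SSAM avoid the origin if $\rho<(1+\sqrt5)/2$. Both are attracted by it if $\rho>(1+\sqrt5)/2$.

**A trap created by renormalization.** Take $F=s^2/20-u^2/2$, $\rho=4$ and the deterministic learning rate $\eta_t\equiv1$. GD multiplies $u$ by $2$, and SAM multiplies it by $-2$. Both escape whenever $u_0\ne0$. For SSAM, the remainder in (12) vanishes and $\alpha_t\ge1/3$. So SSAM converges to the saddle from every initial point.

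## 6 Conclusion

For locally bounded, locally positive step-size factors below the classical step limit, saddle avoidance has critical sensitivity $\|V\|^{-1}$ with deterministic learning rates and $\|V\|^{-2}$ with randomized ones. Scale invariance places SSAM on the safe side of the first threshold for small steps. It does not remove the traps caused by the SAM direction.

These results concern full-batch iterations without momentum, and they do not bound escape times. With mini-batches, the factor is correlated with the batch and can change the mean direction, so a separate analysis is needed. We also leave open whether Theorem 6 extends to $\beta\ge1$.

## Appendix A. Alignment of Convergent Trajectories

The following is a variable-step version of the Poincaré–Perron argument (see Pituk, 2002).

**Lemma 14.** *Suppose that a trajectory of (1) converges to a saddle $w_\infty$ with $\beta(w_\infty)<1$. Then $M_\infty=DV(w_\infty)$ has an eigenvalue $m$ such that $\|M_\infty v_t-mv_t\|=o(\|v_t\|)$.*

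*Proof.* The claim is trivial if some $v_t$ vanishes. Otherwise,
$$v_{t+1}=(I-\alpha_tM_\infty)v_t+o(\alpha_t\|v_t\|).$$
For large $t$, all eigenvalues of $I-\alpha_tM_\infty$ lie in a fixed compact subset of $(0,\infty)$.

Fix consecutive distinct eigenvalues $m<m'$. Let $X_t$ and $Y_t$ be the norms of the components of $v_t$ for eigenvalues at most $m$ and at least $m'$, respectively. Then
$$X_{t+1}\ge(1-\alpha_tm)X_t-o(\alpha_t)(X_t+Y_t),$$
$$Y_{t+1}\le(1-\alpha_tm')Y_t+o(\alpha_t)(X_t+Y_t).$$
For fixed $K>0$, the bound $Y_t/X_t\le K$ therefore implies
$$Y_{t+1}/X_{t+1}\le(1-c\alpha_t)\,Y_t/X_t+o(\alpha_t).$$
If that bound holds at one sufficiently late time, it persists, and $\sum_t\alpha_t=\infty$ gives $Y_t/X_t\to0$.

So $Y_t/X_t$ tends either to zero or to infinity. Applying this to every gap in the spectrum shows that $v_t/\|v_t\|$ approaches a single eigenspace. ∎
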